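# A Sharp Limit on the Order of Affine Projection Algorithms With Discrete Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mean-square analyses of the affine projection algorithm (APA) aim to cover every input distribution and every projection order $K$ up to the filter length $M$. This paper finds a limit to that aim. We study the unregularized algorithm as $M\to\infty$, with a fixed step size in $(0,2)$. Its tapped delay line is driven by zero-mean i.i.d. symbols from a finite set of integers, with min-entropy $h>0$. The steady-state error has a sharp threshold at $K=hM/\log M$. Any fixed fraction below it, the error approaches a bounded value that does not depend on the input law. Any fixed fraction above it, the error is $\exp\{(1+o(1))(K\log M-hM)\}$. In contrast, bounded inputs with a bounded density give a polynomial error for all $K\le M/5$. The cause is a rare two-valued input pattern, which also yields zero-one Toeplitz matrices whose inverses have entries of the largest possible order, $M^{(1/2+o(1))M}$. No independence assumption is imposed on the regressors.

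**Index Terms**—Affine projection algorithm, anti-Hadamard matrix, energy conservation, lower bound, steady-state analysis, Toeplitz matrix.

## I. INTRODUCTION

The affine projection algorithm of Ozeki and Umeda [1] corrects an $M$-tap filter by using its $K$ latest regressors together. The correction involves the inverse $A_i$ of their Gram matrix, which determines how much measurement noise enters the weights. A basic design question is how large $K$ can be before this noise gets out of control.

Sankaran and Beex [2] analyzed the algorithm under a special regressor model. Shin and Sayed [3] used energy conservation to treat a family of such filters, with $K\le M$ and no particular input distribution. Their steady-state expressions involve $\mathrm{Tr}(E[A_i])$. For negligible regularization they suggest

$$\mathrm{Tr}(E[A_i])\approx E\big[K/\|\mathbf u_i\|^2\big], \tag{1}$$

which leads to an excess mean-square error (EMSE) linear in $K$ [3, eq. (23)]. They report good agreement with simulations for small step sizes and orders. Later studies [4]–[6] account for the correlation between the weights and past noise. These studies retain a simplified regressor model, an independence assumption, or the replacement of the Gram matrix by its mean. They do not determine the range of $K$ in which a distribution-free description is possible.

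In this paper, we determine that range for zero-mean i.i.d. inputs on a finite set of integers. If the most likely symbol has probability $e^{-h}<1$, the critical order of the unregularized filter is

$$K^\star=\frac{hM}{\log M}. \tag{2}$$

For random signs, $K^\star=M/\log_2M$. In that case (1) is asymptotically exact for $K\le(1-\gamma)K^\star$, for any fixed $\gamma>0$. For $K\ge(1+\gamma)K^\star$, both its left side and the true EMSE are at least exponentially large in $M$. The failure therefore begins while $K/M$ still tends to zero. We also show that no formula based on finitely many input moments can cover all $K\le M$.

The lower bound rests on a construction of ill-conditioned matrices. Graham and Sloane [7] asked how large the inverse of an $M\times M$ zero-one matrix can be, and gave Toeplitz examples with exponential growth. Alon and Vu [8], extending a construction of Håstad [9], showed that the answer for unstructured matrices is $M^{(1/2+o(1))M}$. We attain this order with Toeplitz matrices; we know of no earlier superexponential example with this structure. The structure is essential here. A prescribed sign matrix has probability $2^{-KM}$ when its entries are independent, whereas a prescribed delay-line matrix has probability $2^{-(M+K-1)}$. Earlier probabilistic work on Toeplitz matrices, such as [10] and [11], concerns their typical conditioning for Gaussian entries.

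The results are asymptotic, and the large errors come from exponentially rare events. They describe the mean-square error of the unregularized filter, not a typical run.

We use the following notation:

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean norm or spectral norm. |
| $\lVert\cdot\rVert_F$, $\lVert\cdot\rVert_*$ | Frobenius norm and sum of singular values. |
| $\lVert\mathbf x\rVert_{L^p}$ | $(E\lVert\mathbf x\rVert^p)^{1/p}$. |
| $(\cdot)^\dagger$ | Pseudoinverse. |
| $\delta(n)$ | Unit impulse. |

Logarithms are natural, entries are indexed from zero, and regressors are row vectors. The positive constants $c,C$ may change from line to line. They may depend on the input law and other fixed parameters, but not on $M$ or $K$.

Section II gives the model. Section III reduces the mean-square performance to $\mathrm{Tr}(E[A_i])$. Section IV constructs the input pattern and derives the lower bounds. Section V locates the threshold and treats inputs with a density.

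## II. DATA MODEL AND APA

The reference signal is real and satisfies

$$d(i)=\mathbf u_i\mathbf w^\circ+v(i),\qquad \mathbf u_i=[u(i)\ \ u(i-1)\ \cdots\ u(i-M+1)]. \tag{3}$$

Let $U_i$ have rows $\mathbf u_i,\dots,\mathbf u_{i-K+1}$, where $1\le K\le M$, and stack $\mathbf d_i$ and $\mathbf v_i$ in the same order. The matrix $U_i$ is Hankel, and reversing its rows makes it Toeplitz. From a deterministic initial condition, the filter runs

$$\mathbf w_i=\mathbf w_{i-1}+\mu U_i^\dagger\mathbf e_i,\qquad \mathbf e_i=\mathbf d_i-U_i\mathbf w_{i-1}. \tag{4}$$

This is the standard APA when $U_i$ has full rank. In general it is the limit of the regularized update as the regularization parameter $\epsilon$ tends to zero. We fix $0<\mu<2$ and write

$$a=1-\mu,\qquad A_i=(U_iU_i^T)^\dagger,\qquad \tau=\mathrm{Tr}(E[A_i])=E\|U_i^\dagger\|_F^2 .$$

With $\tilde{\mathbf w}_i=\mathbf w^\circ-\mathbf w_i$, the mean-square deviation (MSD) and the EMSE are

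$$\mathrm{MSD}=\lim_{i\to\infty}E\|\tilde{\mathbf w}_i\|^2,\qquad \mathrm{EMSE}=\lim_{i\to\infty}E|\mathbf u_i\tilde{\mathbf w}_{i-1}|^2 .$$

The top entry $e(i)$ of $\mathbf e_i$ has limiting mean square $\mathrm{MSE}=\mathrm{EMSE}+\sigma_v^2$.

Two assumptions hold throughout.

A.1) *The noise is i.i.d., with mean zero and variance $0<\sigma_v^2<\infty$, and is independent of the input.*

A.2) *The samples $u(i)$ are i.i.d., with mean zero, variance $\sigma_u^2>0$, and $|u(i)|\le b$ for some $b\ge1$. Their law does not depend on $M$.*

We compare the following two cases.

A.3) *The samples are integers. We set $h=-\log\max_x\Pr(u(i)=x)$.*

A.3') *The samples have a bounded density.*

## III. MEAN-SQUARE PERFORMANCE AND THE DATA MATRIX

### A. Energy Relation

Let $P_i=U_i^\dagger U_i$ be the orthogonal projection onto the row space of $U_i$. Since $\mathbf e_i=U_i\tilde{\mathbf w}_{i-1}+\mathbf v_i$, recursion (4) gives

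$$\tilde{\mathbf w}_i=(I-\mu P_i)\tilde{\mathbf w}_{i-1}-\mu U_i^\dagger\mathbf v_i . \tag{5}$$

Expanding $\|\tilde{\mathbf w}_{i-1}-\mu U_i^TA_i\mathbf e_i\|^2$ gives the energy relation of [3], in a form that allows singular Gram matrices:

$$\|\tilde{\mathbf w}_i\|^2=\|\tilde{\mathbf w}_{i-1}\|^2-\mu(2-\mu)\,\mathbf e_i^TA_i\mathbf e_i+2\mu\,\mathbf v_i^TA_i\mathbf e_i . \tag{6}$$

### B. Steady-State Bounds

Let $\mathbf x_0$ be a function of the noise and of the input up to time $j$. Define

$$\mathbf x_t=(I-\mu P_{j+t})\mathbf x_{t-1},\qquad S=\sum_{t=1}^M\|P_{j+t}\mathbf x_{t-1}\|^2 .$$

The norms $\|\mathbf x_t\|$ do not increase, and $\|\mathbf x_M\|^2=\|\mathbf x_0\|^2-\mu(2-\mu)S$. Moreover,

$$\|P_{j+M}\mathbf x_0\|\le\|P_{j+M}\mathbf x_{M-1}\|+\|\mathbf x_{M-1}-\mathbf x_0\|\le2\sqrt{MS}.$$

The regressor $\mathbf u_{j+M}$ is independent of $\mathbf x_0$, and $\|P_{j+M}\mathbf x_0\|^2\ge|\mathbf u_{j+M}\mathbf x_0|^2/(b^2M)$. Hence $E[S\mid\mathbf x_0]\ge c\|\mathbf x_0\|^2/M^2$. For any fixed $p\ge1$, it follows that

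$$E\|\mathbf x_M\|^{2p}\le E\big[\|\mathbf x_0\|^{2p-2}\|\mathbf x_M\|^2\big]\le(1-c/M^2)\,E\|\mathbf x_0\|^{2p}.$$

Now iterate (5), and apply this estimate repeatedly to each term. If $\tau<\infty$, the initial condition is forgotten in $L^2$, and the noise terms sum to a stationary solution. By Minkowski's inequality, this solution satisfies

$$\|\tilde{\mathbf w}_i\|_{L^{2p}}\le CM^3\,\|U_i^\dagger\mathbf v_i\|_{L^{2p}} . \tag{7}$$

We work with the stationary solution from now on. In the other direction, (5) implies $\mu\|U_i^\dagger\mathbf v_i\|\le\|\tilde{\mathbf w}_i\|+\|\tilde{\mathbf w}_{i-1}\|$. Since $E\|U_i^\dagger\mathbf v_i\|^2=\sigma_v^2\tau$, we have proved the following.

*Lemma 1 [Reduction to the Trace]:* Under A.1) and A.2), if $\tau<\infty$, then the MSD and EMSE exist, and

$$\tfrac14\mu^2\sigma_v^2\,\tau\le\mathrm{MSD}\le CM^6\tau,\qquad \mathrm{EMSE}\le CM^7\tau. \tag{8}$$

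$\square$

The lemma gives no lower bound on the EMSE, because a weight error might be removed before it reaches the output. Section IV-C deals with this point.

## IV. ILL-CONDITIONED TWO-VALUED INPUTS

In this section, $M$ is large and $M/\log^2M\le K\le M$.

### A. The Input Pattern

We superpose pulse trains that do not meet for a long time and then all coincide. Their sum obeys a short linear recurrence, which predicts a large value at the coincidence. The actual input omits that value.

Let

$$X=\left\lfloor\frac{K}{\sqrt M\log M}\right\rfloor .$$

By the prime number theorem, the interval $(\sqrt{2M},3\sqrt M\,]$ contains $X$ distinct primes $\ell_1,\dots,\ell_X$. Let $\nu(n)$ count those that divide $n-1$. Then $\nu(0)=0$ and $\nu(1)=X$. Any two of the primes have a product above $2M$, so $\nu(n)\in\{0,1\}$ for $0<|n-1|\le2M$.

Fix real numbers $\alpha\ne\beta$. Put $\Delta=\beta-\alpha$ and $\bar u(n)=\alpha+\Delta\nu(n)$, and consider

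$$\boxed{u(n)=\bar u(n)+\Delta\,[\delta(n)-X\delta(n-1)],\qquad -(M+K-2)\le n\le K-1.} \tag{9}$$

Every sample in (9) equals $\alpha$ or $\beta$. The number equal to $\beta$ is $O(X\sqrt M)=O(K/\log M)$.

The periodic sequence $\bar u$ is annihilated by the filter

$$Q(z)=\prod_{k=1}^X(1-z^{\ell_k}),\qquad m:=\deg Q\le\frac{3K}{\log M}.$$

Let $m_0\le m$ be the order of the shortest linear recurrence for $\bar u$. Let $V\subset\mathbb R^M$ be the span of all regressors $\bar{\mathbf u}_i$ formed from $\bar u$. By periodicity, the recurrence can be run in both directions, so a solution with $m_0$ consecutive zeros vanishes identically. Together with minimality, this gives two facts:

- Any $m_0$ consecutive regressors $\bar{\mathbf u}_i$ form a basis of $V$.
- No nonzero vector of $V$ has $m_0$ consecutive zeros.

### B. Inverting the Data Matrix

Set $T_0=K-m_0-1$ and $T=K-m-1\le T_0$. Let $\mathbf 1_t$ be the $t$th coordinate vector, with $\mathbf 1_{-1}=0$. For the pattern (9), we have $\mathbf u_t=\bar{\mathbf u}_t$ when $-K<t<0$, and

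$$\mathbf u_t=\bar{\mathbf u}_t+\Delta(\mathbf 1_t-X\mathbf 1_{t-1})^T,\qquad0\le t\le T_0 .$$

For $0\le t\le T_0$, the matrix $U_t$ has at least $m_0$ consecutive rows with negative time index. Its row space is therefore

$$V_t=V\oplus\mathrm{span}\{\mathbf 1_0,\dots,\mathbf 1_t\}. \tag{10}$$

The sum is direct because $M-t-1\ge m_0$. In particular, $U_{T_0}$ has rank $K$.

For $0\le s\le t\le T_0$, consider the equations

$$\mathbf w\perp V,\qquad \mathbf u_r\mathbf w=\delta(r-s),\quad0\le r\le t. \tag{11}$$

On $V^\perp$ they read $\Delta[w(r)-Xw(r-1)]=\delta(r-s)$, with $w(-1)=0$. Thus they prescribe

$$w(r)=0\quad(r<s),\qquad w(r)=X^{r-s}/\Delta\quad(s\le r\le t). \tag{12}$$

They are solvable because (10) is direct. Their minimum-norm solution $\mathbf g_{t,s}$ is the column of $U_t^\dagger$ that corresponds to the row $\mathbf u_s$.

We also need an upper bound on $\mathbf g_{t,s}$ when $t\le T$. Let $f(z)=\Delta^{-1}\sum_{r=s}^tX^{r-s}z^r$, and form

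$$Q(z)\cdot\big[(f/Q)\bmod z^{t+1}\big].$$

This polynomial has degree less than $K$ and satisfies (12). Its coefficient vector is orthogonal to $V$ because it is a multiple of $Q$. The absolute coefficient sums of $Q$, of $1/Q$ modulo $z^K$, and of $f$ are at most $2^X$, $K^X$, and $2X^{t-s}/|\Delta|$. Hence

$$\|\mathbf g_{t,s}\|\le BX^{t-s}/|\Delta|,\qquad B=2(2K)^X,\qquad\log B=O(K/\sqrt M). \tag{13}$$

Since $m\log X=O(K)$, we have

$$X^{T_0}\ge X^T\ge\left(\frac{cK}{\sqrt M\log M}\right)^K. \tag{14}$$

By (12), $U_{T_0}^\dagger$ has an entry equal to $X^{T_0}/\Delta$.

Integer data cannot do much worse. If $U_i\neq 0$ has integer entries bounded by $b$, the product of the nonzero eigenvalues of $U_iU_i^T$ is a positive integer. Their sum is at most $Kb^2M$. Applying the arithmetic–geometric mean inequality to all but the smallest gives the familiar estimate

$$\|A_i\|\le(eb^2M)^K. \tag{15}$$

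*Theorem 1 [Ill-Conditioning]:* Fix $\alpha\ne\beta$. For large $M$ and $M/\log^2M\le K\le M$, there is a $K\times M$ Hankel (or Toeplitz) matrix of rank $K$, with entries in $\{\alpha,\beta\}$, whose pseudoinverse has an entry of magnitude at least

$$\left(\frac{cK}{\sqrt M\log M}\right)^K=M^{(1/2-o(1))K}.$$

If $\alpha$ and $\beta$ are integers, the exponent $1/2$ cannot be increased, even for unstructured matrices. $\square$

### C. Response of the Filter

Given the input, $e(t)$ is linear in the noise. Let $\eta(t)$ be the coefficient of $v(0)$. It is the output error obtained by running (4) from $\mathbf w_{-1}=0$ with $d(i)=\delta(i)$. We follow this run on the pattern (9) for $0\le t\le T$.

We claim that $\mathbf e_t$ vanishes in the rows with negative index and equals $a^{t-s}\eta(s)$ in the row $\mathbf u_s$, for $0\le s\le t$. This is clear at $t=0$. If it holds at time $t$, then

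$$\mathbf y_t:=U_t^\dagger\mathbf e_t=\sum_{s=0}^ta^{t-s}\eta(s)\,\mathbf g_{t,s} \tag{16}$$

satisfies $U_t\mathbf y_t=\mathbf e_t$. The update $\mathbf w_t=\mathbf w_{t-1}+\mu\mathbf y_t$ then multiplies all current errors by $a$, which proves the claim at time $t+1$.

The spaces $V_t$ are nested. Thus $\mathbf w_{t-1}+\mathbf y_t$ lies in $V_t$ and solves (11) with $s=0$, so

$$\mathbf w_{t-1}+\mathbf y_t=\mathbf g_{t,0}. \tag{17}$$

We use (17) twice. First, it gives $\mathbf w_t=a\mathbf w_{t-1}+\mu\mathbf g_{t,0}$. By (13), $\|\mathbf w_t\|\le CBX^t$, and therefore

$$|\eta(s)|\le C\sqrt M\,BX^s. \tag{18}$$

Second, (12) and (17) at $t=T$ give $X^T/|\Delta|\le2\sum_{t\le T}\|\mathbf y_t\|$. Substitute (13) and (16), and set $\rho=\max(|a|,1/2)<1$. Since $|a|^{t-s}X^{t-T}\le\rho^{T-s}$, we obtain

$$1\le2BK\sum_{s=0}^T\rho^{T-s}X^{-s}|\eta(s)|. \tag{19}$$

Take $r=\lceil C\log(BM)\rceil$ with $C$ large. By (18), the terms with $s<T-r$ contribute at most $1/2$ to the right side of (19). Some $s\in[T-r,T]$ must therefore satisfy

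$$|\eta(s)|\ge\frac{X^{T-r}}{4BK^2}=X^Te^{-o(K)}. \tag{20}$$

Now assume A.3). Let $\alpha$ be a most likely symbol, and let $\beta$ be another symbol of positive probability. The event $\mathcal E$ that the input follows (9) has

$$\Pr(\mathcal E)\ge e^{-hM-CK}.$$

Clearly $\tau\ge\Pr(\mathcal E)X^{2T_0}/\Delta^2$. Also, $s\ge1$ in (20), so $\eta(s)$ is the coefficient of $v(0)$ in $\mathbf u_s\tilde{\mathbf w}_{s-1}$. Distinct noise samples are orthogonal given the input, and stationarity yields

$$\mathrm{EMSE}\ge\sigma_v^2\Pr(\mathcal E)\,|\eta(s)|^2 .$$

Combining these bounds with (8), (14), and (20), we find

$$\boxed{\min\{\tau,\mathrm{MSD},\mathrm{EMSE}\}\ge\exp\{K\log M-hM-CK\log\log M\}.} \tag{21}$$

The bound on $\tau$ comes from a matrix of full rank. It does not depend on how singular Gram matrices are treated.

## V. THE CRITICAL PROJECTION ORDER

### A. Moments of the Inverse Gram Matrix

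To match (21), we must show that no collection of milder but more frequent patterns does greater harm. Define

$$G_i=\frac{U_iU_i^T}{\sigma_u^2M},\qquad W_i=G_i^\dagger=\sigma_u^2MA_i,$$

and let $\lambda\ge0$ be the smallest eigenvalue of $G_i$.

*Lemma 2 [Tail Estimates]:* Assume A.2) and A.3). Fix $\kappa>0$, and let $K\le n=\lceil\kappa M/\log M\rceil$. There are constants $c,C,j_0$ such that, for large $M$:

a) $\Pr(\lambda\le e^{-Cj})\le M^{-cj}$ for all integers $j_0\le j\le n/2$.

b) $\Pr(\lambda\le e^{-2n})\le e^{-h(M-5n)}$.

c) For every fixed $L$, all columns of $G_i-I$ have norm at most $(\log M)^{-1/4}$, except with probability $O(M^{-L})$. $\square$

The proof is in Appendix A. Fix $p\ge1$. By part a), the event $\lambda>e^{-2n}$ contributes to $E\|W_i\|^p$ at most

$$e^{pCj_0}+\sum_{j\ge j_0}e^{pC(j+1)}M^{-cj}+e^{2pn}M^{-c\lfloor n/2\rfloor}=O(1).$$

On the complementary event we use part b) and (15). This gives

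$$E\|W_i\|^p\le C+CM^p(eb^2M)^{pK}e^{-h(M-5n)}. \tag{22}$$

### B. Orders Above the Threshold

Fix $0<\gamma<1$, and let $(1+\gamma)K^\star\le K\le M$. Then $K\log M-hM\ge cK\log M$, so terms of order $o(K\log M)$ are negligible in the exponent.

By (8), it suffices to bound $\tau\le KE\|A_i\|$ from above. Passing to subsequences, we may assume that $K/K^\star$ is bounded or tends to infinity. In the first case, use (22) with $p=1$ and a sufficiently large fixed $\kappa$. In the second, use (15) and $hM=o(K\log M)$. Both cases give

$$\log\tau\le K\log M-hM+o(K\log M),$$

which matches (21).

### C. Orders Below the Threshold

Let $K\le(1-\gamma)K^\star$. Choose $\kappa=h$ and $p=1+\gamma$. Since $pK\log M\le(1-\gamma^2)hM$, estimate (22) becomes

$$E\|W_i\|^p\le C. \tag{23}$$

When $G_i$ is invertible, $W_i-I=-W_i(G_i-I)$. For any fixed $L$, parts a) and c) of Lemma 2 therefore provide an event $\Omega$, determined by the input, with these properties:

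- Its complement has probability $O(M^{-L})$.
- On $\Omega$, the matrices $U_i,\dots,U_{i-K+1}$ have full rank.
- On $\Omega$, every column of $W_i-I$ has norm at most $\zeta=C_L(\log M)^{-1/4}$.

On $\Omega$ we have $\mathrm{Tr}(W_i)/K=1+O(\zeta)$. By (23) and Hölder's inequality, the complement contributes $o(1)$ to its mean. Hence $\tau=(1+o(1))K/(\sigma_u^2M)$.

We turn to the MSE. Taking expectations in (6) gives

$$(2-\mu)E[\mathbf e_i^TW_i\mathbf e_i]=2E[\mathbf v_i^TW_i\mathbf e_i]. \tag{24}$$

The MSE depends on the noise law only through its variance, so we may take $v(i)=\pm\sigma_v$. Note that $\|U_i^\dagger\mathbf e_i\|\le\|\tilde{\mathbf w}_{i-1}\|+\|U_i^\dagger\mathbf v_i\|$. By (7) and (23), the $L^{2p}$ norms of $e(i-k)$, $W_i^{1/2}\mathbf e_i$, and $W_i^{1/2}\mathbf v_i$ are bounded by a fixed power of $M$. For $L$ large, Hölder's inequality lets us insert or remove the indicator of $\Omega$ in the expectations below, at a cost of $o(1)$.

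A full-rank update multiplies the current error vector by $a$. On $\Omega$, the $k$th entry of $\mathbf e_i$ is therefore $a^ke(i-k)$. In particular, $\|(W_i-I)\mathbf e_i\|\le\zeta\sum_k|a|^k|e(i-k)|$, and

$$E[\mathbf e_i^TW_i\mathbf e_i]=\mathrm{MSE}\sum_{k<K}a^{2k}+O(\zeta\,\mathrm{MSE})+o(1).$$

Given any input in $\Omega$, each entry of $(W_i-I)\mathbf v_i$ has mean square at most $\zeta^2\sigma_v^2$. Since $E[v(j)e(j)]=\sigma_v^2$, the Cauchy–Schwarz inequality gives

$$E[\mathbf v_i^TW_i\mathbf e_i]=\sigma_v^2\sum_{k<K}a^k+O(\zeta\sqrt{\mathrm{MSE}})+o(1).$$

Substitution into (24) shows first that the MSE is bounded, and then that it equals $2\sigma_v^2/(1+a^K)+o(1)$. We have established the main result.

*Theorem 2 [Critical Order]:* Assume A.1)–A.3), and fix $0<\mu<2$ and $0<\gamma<1$. As $M\to\infty$, the filter (4) satisfies the following, uniformly in $K$.

a) If $1\le K\le(1-\gamma)hM/\log M$, then

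$$\boxed{\tau=(1+o(1))\frac{K}{\sigma_u^2M},\qquad\mathrm{EMSE}=\sigma_v^2\,\frac{1-(1-\mu)^K}{1+(1-\mu)^K}+o(1).} \tag{25}$$

b) If $(1+\gamma)hM/\log M\le K\le M$, then each of $\tau$, the MSD, and the EMSE equals

$$\boxed{\exp\{(1+o(1))(K\log M-hM)\}.} \tag{26}$$

$\square$

The value of the EMSE in (25) is the one implied by the white-input formula in [6, eq. (20)], which is obtained by replacing $G_i$ with $I$. What part a) adds is a proof that reaches the critical order.

The theorem also applies to batch estimation. The minimum-norm least-squares estimate of a $K$-tap channel from $M$ consecutive outputs has regression matrix $U_i^T$. The noise contributes exactly $\sigma_v^2\tau$ to its mean-square error, so the same threshold appears.

### D. Inputs With a Density

The growth in (26) depends on the input being discrete.

*Theorem 3 [Continuous Inputs]:* Under A.1), A.2), and A.3'), with $0<\mu<2$ fixed and $K\le M/5$, we have $\tau\le CK^7$ and $\mathrm{EMSE}\le CM^{14}$. $\square$

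The proof is in Appendix B. We have not optimized the exponents.

To compare the two cases, fix $q\ge2$ and consider the first $q$ moments of the uniform law on $[-1,1]$. They form an interior point of the convex hull of the curve $(x,\dots,x^q)$, $|x|\le1$. Otherwise, a supporting hyperplane would give a nonzero polynomial that is nonnegative on $[-1,1]$ and has integral zero.

The convex hull of the points with rational $x$ has the same interior. Some law on finitely many rationals therefore has the same $q$ moments. Rescaling the input does not change the EMSE, so Theorem 2 applies to this law.

*Corollary 1 [Moments Do Not Suffice]:* Assume A.1), and fix $0<\mu<2$ and $q\ge2$. There are two input laws satisfying A.2), with identical first $q$ moments, whose EMSEs at $K=\lfloor M/5\rfloor$ are $O(M^{14})$ and $M^{(1+o(1))K}$, respectively. $\square$

## VI. CONCLUSIONS

For zero-mean i.i.d. inputs on a finite set of integers, the unregularized APA has a distribution-free steady-state error up to the order $hM/\log M$, and not beyond it. For random signs, this is also the asymptotic range of the approximation (1). No refinement that uses only the input spectrum or finitely many moments can cover all $K\le M$.

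The pattern behind the lower bound has exponentially small probability, so a simulation of a long filter should not be expected to meet it. A fixed regularization $\epsilon>0$ also removes the growth of the trace, since the corresponding matrix $A_i$ of [3] has trace at most $K/(4\epsilon)$. For discrete inputs above the critical order, Theorem 2 thus shows that even a small regularization cannot be neglected in evaluating this trace. Colored inputs and the window $K=(1+o(1))K^\star$ are not treated here.

## APPENDIX A
## PROOF OF LEMMA 2

We use three published results.

*Convex concentration* [12]. Let $F$ be a convex $\Lambda$-Lipschitz function of independent variables bounded by a fixed constant. Then $\Pr(|F-EF|\ge t)\le Ce^{-ct^2/\Lambda^2}$.

*Cartan's estimate* [13, Ch. I, Thm. 11]. Let $F$ be entire with $F(0)=1$, and let $R>0$. For $|w|\le R$, outside discs whose radii sum to at most $R/2$,

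$$\log|F(w)|\ge-C\max_{|z|=2eR}\log|F(z)|,$$

where $C$ is absolute.

*Decoupling* [14, Thm. 8.11]. Let the $x_k$ be independent with mean zero, and let $x'$ be an independent copy. For vectors $\mathbf c_{kl}$ and $q\ge1$,

$$\Big\|\sum_{k\ne l}\mathbf c_{kl}x_kx_l\Big\|_{L^q}\le4\Big\|\sum_{k\ne l}\mathbf c_{kl}x_kx'_l\Big\|_{L^q}.$$

Put $x_k=u(i-k)/\sigma_u$, so that $U_i/\sigma_u$ has entries $x_{k+l}$. We identify a polynomial $s$ with its coefficient vector and write $\|s\|_\infty$ for its maximum modulus on the unit circle. Define

$$|s|_N^2=\sum_{l=0}^{N-1}\Big|\sum_ks_kx_{k+l}\Big|^2 .$$

Parseval's identity gives

$$|gs|_{N-\deg g}\le\|g\|_\infty\,|s|_N. \tag{27}$$

Adding rows to $U_i$ cannot increase $\lambda$. In parts a) and b), we may therefore take $K=n$. There is then a real polynomial $f_0$ with

$$\deg f_0<n,\qquad\|f_0\|=1,\qquad|f_0|_M^2=\lambda M .$$

### A. A Norm Estimate

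Let $H=(x_{k+l})$ have at most $4n$ rows and at most $M$ columns. We claim that, for $t\ge0$,

$$\Pr\big(\|H\|>(C+t)\sqrt M\big)\le CM^{1-ct^2}. \tag{28}$$

Divide the columns into consecutive groups of $n$. Each group uses at most $5n$ consecutive samples, and each sample occurs in at most five groups. Let $\psi(\omega)$ be the sum of the squared moduli of the Fourier transforms of these sample segments. Parseval's identity gives $\|H\|^2\le\max_\omega\psi(\omega)$.

The trigonometric polynomial $\psi$ has degree less than $5n$. By Bernstein's inequality, its maximum is at most twice its maximum on a uniform grid of $32n$ points. At each point, $E\psi\le10M$, and $\sqrt\psi$ is convex and $5\sqrt n$-Lipschitz in $x$. Convex concentration and a union bound prove (28), since $M/n\ge c\log M$.

### B. Proof of Part a)

We show that one very small singular value forces $j$ moderately small ones, all within one narrow frequency band. The localization keeps the final union bound small. Suppose $\lambda\le e^{-Cj}$, with $C$ to be chosen.

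*Step 1: A test polynomial with a peak.* Let $D_N(z)=N^{-1}\sum_{k<N}z^k$, and put $f^{\theta}(z)=f_0(z)D_n(e^{-\mathrm i\theta}z)$. The average of $|f^\theta|_{M-n}^2$ over $\theta$ is at most $\lambda M/n$. The average of $\|f^\theta\|_\infty^2$ is at least that of $|f_0(e^{\mathrm i\theta})|^2$, which is one. Selecting a suitable $\theta$ and rescaling, we obtain $f$ and $\omega_0$ with

$$\deg f<2n,\qquad f(e^{\mathrm i\omega_0})=\|f\|_\infty=1,\qquad|f|_{M-n}^2\le\lambda M/n. \tag{29}$$

The function $F(w)=f(e^{\mathrm i(\omega_0+w)})$ satisfies $|F(w)|\le e^{2n|w|}$. Take $R=2\pi j/n\le\pi$. By Cartan's estimate, $|F|\ge e^{-C_0j}$ on a subset of $[-R,R]$ of length at least $R$. Averaging over rotations shows that some uniform grid of $n$ points on the circle has $j$ points in the corresponding set. Call them the marked points.

*Step 2: A localized subspace.* Let $N=\lfloor n/(2j)\rfloor\ge n/(4j)$ and $g(z)=D_N(e^{-\mathrm i\omega_0}z)^j$. Then $\deg g\le n/2$ and $\|g\|_\infty=1$. We have $|D_N(e^{\mathrm iw})|=|\sin(Nw/2)/(N\sin(w/2))|$. It follows that, for any $B_0\ge2$,

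$$|g(e^{\mathrm i(\omega_0+w)})|\ \begin{cases}\ge(2/\pi)^j,&|w|\le R,\\ \le(2/B_0)^j,&B_0R\le|w|\le\pi.\end{cases} \tag{30}$$

Let $\mathcal S$ consist of the products $s=fg\phi$, where $\deg\phi<n$ and $\phi$ vanishes at every unmarked grid point. This complex space has dimension $j$, and its members have degree less than $4n$.

The grid average of $|\phi|^2$ equals $\|\phi\|^2$. The grid average of $|s|^2$ is at most $4\|s\|^2$, as is seen by refining to $4n$ points. Hence $\|s\|\ge e^{-C_1j}\|\phi\|$ for an absolute $C_1$. By (30), a sufficiently large constant $B_0$ gives

$$\frac1{2\pi}\int_{B_0R\le|w|\le\pi}|s(e^{\mathrm i(\omega_0+w)})|^2\,dw\le\tfrac12e^{-2j}\|s\|^2 . \tag{31}$$

Let $M'=M-3n$, and let $Y$ be the $M'\times4n$ matrix with entries $x_{k+l}/\sqrt{M'}$. From (27), (29), and $\|\phi\|_\infty\le\sqrt n\|\phi\|$, we get $|s|_{M'}\le\sqrt{\lambda M}\,\|\phi\|$. For $C$ large enough, this yields

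$$\|Ys\|\le\tfrac14\|s\|,\qquad s\in\mathcal S. \tag{32}$$

*Step 3: A deterministic subspace.* Consider the $n$ arcs centered at the points $2\pi l/n$, each with half-length $\min\{\pi,(B_0+1)R\}$. One of them, $J$, contains all frequencies within $B_0R$ of $\omega_0$. Define Slepian's concentration matrix $\Pi$ [15] on $\mathbb C^{4n}$ by

$$s^*\Pi s=\frac1{2\pi}\int_J|s(e^{\mathrm i\omega})|^2\,d\omega .$$

Then $0\preceq\Pi\preceq I$ and $\mathrm{Tr}\,\Pi=O(j)$. Let $\Theta$ project onto its eigenvectors with eigenvalue at least $1/2$. The rank $r$ of $\Theta$ is $O(j)$, and $I-\Theta\preceq2(I-\Pi)$. By (31), $\|s-\Theta s\|\le e^{-j}\|s\|$ on $\mathcal S$.

By (28), $\|Y\|\le C\sqrt j$ except with probability $CM^{1-cj}$. When this bound holds and $j_0$ is large, (32) gives $\|Y\Theta s\|\le\frac12\|\Theta s\|$ on $\mathcal S$. Also, $\Theta$ is injective on $\mathcal S$. Thus at least $j$ of the singular values $\sigma_1,\dots,\sigma_r$ of $Y$ on the range of $\Theta$ are at most $1/2$. Consequently,

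$$Z:=\sum_{k=1}^r(\sigma_k-1)^2=\|Y\Theta\|_F^2-2\|Y\Theta\|_*+r\ge j/4. \tag{33}$$

*Step 4: The probability of (33).* Fix one of the $n$ arcs, and let $\Gamma=Y^TY-I$. Two products of two samples are uncorrelated unless their unordered index pairs coincide. Thus $E[\Gamma_{kl}\Gamma_{lk'}]$ is zero unless $|k-l|=|k'-l|$, and it is then $O(1/M)$. Each absolute row sum of $E[\Gamma^2]$ is therefore $O(n/M)$. Since $(\sigma-1)^2\le(\sigma^2-1)^2$ for $\sigma\ge0$,

$$EZ\le E\|\Theta\Gamma\Theta\|_F^2\le r\,\|E[\Gamma^2]\|\le j/20$$

for large $M$. We also have $E\|Y\Theta\|_F^2=r$. Hence (33) requires

$$\|Y\Theta\|_F^2\ge r+j/10\qquad\text{or}\qquad\|Y\Theta\|_*\le E\|Y\Theta\|_*-j/20 .$$

In the first case, $\|Y\Theta\|_F$ exceeds its mean by at least $c\sqrt j$. Both norms are convex in $x$, with Lipschitz constants $\sqrt{4n/M'}$ and $\sqrt{4nr/M'}$, respectively. Each event therefore has probability at most $Ce^{-cjM/n}\le CM^{-c'j}$.

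Sum over the arcs and add the exceptional event of Step 3. The total is at most $CM^{1-cj}$. Increasing $j_0$ and decreasing $c$ proves part a).

### C. Proof of Part b)

We use the classical idea, found in the rationality criteria of Borel and Pólya, that a small integer Hankel determinant must vanish.

Let $H$ be the $(2n-1)\times(M-n+1)$ integer matrix with entries $\sigma_ux_{k+l}$. Regarded as row vectors, the $n$ shifts $z^tf_0$, $0\le t<n$, satisfy

$$\|(z^tf_0)H\|^2\le\sigma_u^2\lambda M .$$

Let $\mathcal M$ denote the Mahler measure, the geometric mean of the modulus on the unit circle. It is multiplicative, it is at least one for monic polynomials, and it satisfies $2^{-\deg s}\|s\|\le\mathcal M(s)\le\|s\|$. For monic $\phi$, we thus have $\|f_0\phi\|\ge\mathcal M(f_0)\ge2^{-n}$. Each shift is therefore at distance at least $2^{-n}$ from the span of the earlier ones.

Complete the shifts with an orthonormal basis of their orthogonal complement. The resulting square matrix $\Xi$ has $|\det\Xi|\ge2^{-n^2}$. Hadamard's inequality for the Gram matrix of the rows of $\Xi H$ gives

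$$\det(HH^T)\le4^{n^2}(\sigma_u^2\lambda M)^n(2nb^2M)^{n-1}.$$

If $\lambda\le e^{-2n}$ and $M$ is large, the right side is less than one. The determinant is an integer, so it is zero. A left null vector of $H$ then shows that $x_0,\dots,x_{M-n}$ obeys a forward linear recurrence of order less than $2n$.

Two such strings that share their first $4n$ terms are equal, even if their recurrences differ. Indeed, their difference obeys the product recurrence, whose order is less than $4n$. Given the first $4n$ samples, there is thus at most one admissible continuation. Its probability is at most $e^{-h(M-5n)}$.

### D. Proof of Part c)

By Hoeffding's inequality, a diagonal entry of $G_i-I$ exceeds $\frac12(\log M)^{-1/4}$ in magnitude with probability at most $2e^{-cM/\sqrt{\log M}}$.

For the rest of a column, put $H=U_i/\sigma_u$ and $q=\log M$. Decoupling bounds its $L^q$ norm by $4\|H\mathbf x'\|_{L^q}/M$, where $\mathbf x'$ consists of $M$ fresh normalized samples. Given $H$, the function $\|H\mathbf x'\|$ is convex and $\|H\|$-Lipschitz, with mean at most $\|H\|_F\le C\sqrt{KM}$. By (28), $\|H\|$ has $L^q$ norm $O(\sqrt M)$. Convex concentration now gives

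$$\frac{\|H\mathbf x'\|_{L^q}}{M}\le\frac{C(\sqrt{KM}+\sqrt{qM})}{M}\le\frac{C}{\sqrt{\log M}} .$$

By Markov's inequality, the off-diagonal part exceeds $\frac12(\log M)^{-1/4}$ in norm with probability at most $[C(\log M)^{-1/4}]^{\log M}$. This is smaller than any fixed negative power of $M$. A union bound over the columns completes the proof. $\square$

## APPENDIX B
## PROOF OF THEOREM 3

We use an eigenvalue-crossing argument of the type introduced by Wegner [16]. Related bounds for Gaussian Toeplitz matrices appear in [10].

Let $H=(x_{k+l})$ be the symmetric $K\times K$ Hankel matrix formed from $2K-1$ input samples. Its eigenvalues $\lambda_1\le\dots\le\lambda_K$ are Lipschitz functions of $x$. They are almost surely simple, because the discriminant is a polynomial in $x$ that is nonzero at the Hilbert matrix.

Let $s$ be a real unit eigenvector for a simple eigenvalue $\lambda_r$. Then $\partial\lambda_r/\partial x_k$ is the $k$th coefficient of $s(z)^2$. By Parseval's identity and the Cauchy–Schwarz inequality, $\|s^2\|\ge\|s\|^2=1$. Thus $\sum_k|\partial\lambda_r/\partial x_k|\ge1$, and

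$$\Pr(|\lambda_r|\le t)\le\sum_{k=0}^{2K-2}E\left[\left|\frac{\partial\lambda_r}{\partial x_k}\right|;\ |\lambda_r|\le t\right].$$

Fix every sample except $x_k$. For all but finitely many $y$, the function $\det(H-yI)$ is a nonzero polynomial in $x_k$ of degree at most $K$. Hence $\lambda_r$ takes the value $y$ at most $K$ times. By the change-of-variables formula and the bound on the density, each expectation above is at most $CKt$. Summing over $k$ and $r$ gives

$$\Pr(\sigma_{\min}(H)\le t)\le CK^3t .$$

If $K\le M/5$, then $U_i$ contains three $K\times K$ blocks that use disjoint samples, starting at columns $0$, $2K-1$, and $4K-2$. The smallest singular value of $U_i$ is at least that of each block. Therefore

$$\Pr(\sigma_{\min}(U_i)\le t)\le(CK^3t)^3 .$$

Integrating this tail gives $E\|A_i\|\le CK^6$, so $\tau\le CK^7$. Lemma 1 gives the bound on the EMSE. $\square$
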